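# Asymptotically Optimal Hypercontractive Inequalities for Pseudo-Boolean Functions of Bounded Fourier Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier width of a function $f:\{-1,1\}^n\to\mathbb R$ is the largest number of terms in its Fourier expansion that share a variable. Let $K(q,\rho)$ be the least coefficient such that $\|f\|_q\le K(q,\rho)\|f\|_2$ for all $f$ of width at most $\rho$. Gutin and Yeo proved that $K(4,\rho)^4\le 2\rho+1$ and conjectured that $K(2r,\rho)\le c\sqrt{r\rho}$. We find $K(q,\rho)$ up to a factor $1+o(1)$ as $\rho\to\infty$, both for fixed $q>2$ and for $q\to\infty$, except when $q$ has order $\rho^{1/k}$ for a positive integer $k$. For fixed $q$, width $\rho$ is asymptotically equivalent to having $2\rho$ terms. Hence $K(4,\rho)^4/\rho$ oscillates, and along a sequence of widths $2\rho+1$ can be replaced by $(3/2+o(1))\rho$. For $q=\rho^a$ with $a>0$ fixed and $1/a$ not an integer, the limit of $K(q,\rho)/\sqrt{q\rho}$ is an explicit step function of $a$ with infinitely many jumps. As $\rho\to\infty$, the best constant $c$ in the conjecture tends to an explicit number, approximately $0.517$.

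## 1 Introduction

Every *pseudo-Boolean function* $f:\{-1,1\}^n\to\mathbb R$ has a unique Fourier expansion
$$f(x)=\sum_{I\in\mathcal F}w_I\chi_I(x),\qquad \chi_I(x)=\prod_{i\in I}x_i,$$
where $\mathcal F$ is a family of subsets of $[n]$ and $w_I=\hat f(I)\ne0$. The *degree* of $f$ is the largest size of a set in $\mathcal F$. Its *width* is the largest number of sets in $\mathcal F$ with a common element. We write $\|f\|_p=(\mathbb E|f(\mathbf x)|^p)^{1/p}$, where $\mathbf x$ is uniform on $\{-1,1\}^n$.

The Hypercontractive Inequality bounds $\|f\|_q/\|f\|_p$ in terms of the degree. Improving a lemma of [8], Gutin and Yeo [9] bounded this ratio in terms of the width. Let $K(q,\rho)$ be the supremum of $\|f\|_q/\|f\|_2$ over all $n$ and all non-zero $f$ of width at most $\rho$. They proved that
$$K(4,\rho)^4\le2\rho+1,\qquad K(2r,\rho)\le((2r)!\,\rho^{r-1})^{1/(2r)}\tag{1}$$
for positive integers $r$. Their examples show that the first bound is essentially tight when $\rho$ is a power of two. They conjectured that $K(2r,\rho)\le c\sqrt{r\rho}$ for a constant $c$.

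The existence of $c$ is an easy observation, for which we claim no novelty. The non-empty sets of $\mathcal F$ split into $\rho$ classes, each consisting of sets with distinct maxima, and Khintchine's inequality applies to each class. Our aim is to find the optimal coefficient itself, up to a factor $1+o(1)$ as $\rho\to\infty$. There are three ranges.

Theorem 1 treats fixed $q>2$. It shows that $K(q,\rho)$ is asymptotic to the optimal coefficient for functions with $2\rho$ terms. For $q=4$, Theorem 2 expresses the latter through the binary expansion of $2\rho$. In particular, $K(4,\rho)^4\sim2^k$ throughout the interval $2^k\le2\rho\le\frac43 2^k$.

Theorem 3 treats $q\to\infty$ with $q=\rho^{o(1)}$. With $H$ the binary entropy function, it gives
$$K(q,\rho)\sim B(q,\rho):=\max_{0<\beta\le1/2}\beta^{-1/2}\rho^{\frac12-\frac1{qH(\beta)}}.\tag{2}$$

Theorem 4 treats larger $q$. For integers $d\ge2$ put
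$$\psi(\theta)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta),\qquad \gamma_d=\max_{0<\theta\le1}\frac{\theta^{2d}}{d\,\psi(\theta)}.$$
These numbers are strictly decreasing, with $\gamma_2\approx0.726$, $\gamma_3\approx0.481$ and $\gamma_4\approx0.361$. If $d$ is fixed, $q^{d-2}/\rho\to0$ and $q^{d-1}/\rho\to\infty$, then
$$K(q,\rho)^2\sim\frac{\gamma_d}{2e}\,q\rho.$$
Thus the optimal constant jumps each time $q$ passes one of $\rho,\rho^{1/2},\rho^{1/3},\dots$. When $q$ has the order of one of these thresholds, we prove only that the constant lies between the two adjacent values.

Finally, [9] asks for a better coefficient before $\|f\|_p$. For fixed $q>p\ge2$, Theorem 5 shows that its optimal order is $\rho^{(q-p)/(2q)}$.

The closest earlier work after [9] concerns restrictions on the degree. Kirshner and Samorodnitsky [13, 14] obtained nearly tight moment ratios for Hamming spheres and balls, and Aaronson [1] found the exact $(4,2)$-ratio for spheres. Tail bounds for sums in which each variable is read at most $\rho$ times appear in [6]. Those bounds do not use the fact that the terms are distinct characters, which is what produces the jumps above.

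We borrow several techniques. Compressions in $\mathbb F_2^n$ were used in [2, 7], and Lemma 2(a) is a rearrangement inequality of the kind proved by Huczynska, Rakhmonov and Yip [10]. The entropy estimate in Section 3 follows [11], and the moment computation in Section 4 adapts one from [12]. The comparison with product measures in Section 5 is in the spirit of [5].

## 2 (q,2)-Hypercontractive Inequality for Fixed q

Let $\Lambda(q,m)$ be the supremum of $\|f\|_q/\|f\|_2$ over non-zero functions with at most $m$ terms, and put $s=\frac12-\frac1q$. Since $\|f\|_\infty\le\sqrt m\|f\|_2$, we have $\Lambda(q,m)\le m^s$. The function $\sum_{I\subseteq[k]}\chi_I$ gives equality for $m=2^k$.

If $x_i$ appears in more than half of the terms of $f$, multiply $f$ by $x_i$. Then $x_i$ appears in fewer than half, while $|f|$ and the counts for the other variables are unchanged. Hence, for all $q\ge2$ and $\rho\ge1$,
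$$K(q,\rho)\ge\Lambda(q,2\rho)\ge\rho^s.\tag{3}$$

The following lemma uses the counting argument of [9].

**Lemma 1.** *If $u$ has width at most $\rho$ and no constant term, then $\|u\|_4^4\le3\|u\|_2^4+6\rho^2\sum_I\hat u(I)^4$.*

*Proof.* Only quadruples $(I_1,\dots,I_4)$ covering every element an even number of times contribute to $\|u\|_4^4$. Those with a repeated set contribute at most $3\|u\|_2^4$.

For the others, fix $I_1$ and an element of it. This element lies in a second set, say $I_2$, which gives at most $3\rho$ choices for that set and its position. A fixed element of $I_1\triangle I_2$ lies in a third set, giving at most $2\rho$ choices, and the last set is determined. Now use $\prod_j|\hat u(I_j)|\le\frac14\sum_j\hat u(I_j)^4$. ∎

We identify subsets of $[n]$ with vectors in $\mathbb F_2^n$. The Balog–Szemerédi–Gowers theorem and Ruzsa's theorem (see [15]) together give the following fact.

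(∗) For every $\delta>0$ there is $C_\delta$ such that, if $\mathcal R\subseteq\mathbb F_2^n$ has at least $\delta|\mathcal R|^3$ quadruples with sum zero, then some subspace of size at most $C_\delta|\mathcal R|$ contains at least $|\mathcal R|/C_\delta$ members of $\mathcal R$.

**Theorem 1.** *For every fixed real $q>2$, we have $K(q,\rho)\sim\Lambda(q,2\rho)$ as $\rho\to\infty$.*

*Proof.* By (3), only the upper bound is needed. Take a sequence of functions $f$ with $\|f\|_2=1$ and width at most $\rho\to\infty$, along which $\|f\|_q/\Lambda(q,2\rho)$ converges. We may pass to subsequences. Fix $0<\varepsilon<1$.

A *part* of $f$ is a sum of some of its terms. Call a part $u$ *small* if $\|u\|_4^4\le7\varepsilon\rho$. A small part satisfies $\|u\|_q\le C\varepsilon^c\rho^s$, where $C,c>0$ depend only on $q$. For $q\le4$ this follows by Hölder interpolation between the exponents $2$ and $4$. For $q>4$, interpolate between $4$ and an even exponent above $q$, using (1).

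For large $\rho$, each of the following is a small part:

- the constant term;
- the other terms with $w_I^2\le\varepsilon/\rho$, by Lemma 1;
- the other terms with $w_I^2\ge1/(\varepsilon\rho)$, since there are at most $\varepsilon\rho$ of them.

Remove these parts. At most $\rho/\varepsilon$ terms remain. If the remaining family $\mathcal R$ does not give a small part, then $|\mathcal R|\ge\varepsilon\rho$, and $\mathcal R$ has at least $\varepsilon^3\rho^3\ge\varepsilon^6|\mathcal R|^3$ quadruples with sum zero. Remove the terms in the subspace given by (∗), and repeat. After a bounded number of steps we obtain
$$f=f_1+\dots+f_k+u,\qquad\|u\|_q\le4C\varepsilon^c\rho^s,$$
where the $f_j$ are disjoint parts and the sets of $f_j$ lie in a subspace $V_j$ of size $\Theta(\rho)$.

Pass to a subsequence on which $k$ is constant and each $|V_j+V_l|/\rho$ is bounded or tends to infinity. If it is bounded for some $j\ne l$, merge $f_j$ with $f_l$, use the subspace $V_j+V_l$, and repeat. In the end $|V_j\cap V_l|=o(\rho)$ for all $j\ne l$.

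A vector has at most $|V_j\cap V_l|$ representations as a sum of a vector in $V_j$ and one in $V_l$. So Cauchy–Schwarz gives $\|f_jf_l\|_2^2=o(\rho)$. Also $\|f_jf_l\|_1\le1$ and $\|f_jf_l\|_\infty=O(\rho)$, whence $\|f_jf_l\|_{q/2}=o(\rho^{2s})$ by interpolation. Therefore
$$\mathbb E\big[|f_j|^{q-1}|f_l|\big]\le\|f_jf_l\|_{q/2}\|f_j\|_q^{q-2}=o(\rho^{qs}).$$
Pointwise, $|\sum_jf_j|^q\le\sum_j|f_j|^q+qk^{q-1}\sum_{j\ne l}|f_j|^{q-1}|f_l|$. Thus
$$\Big\|\sum_jf_j\Big\|_q^q\le\sum_j\|f_j\|_q^q+o(\rho^{qs}).$$

We now count the terms of $f_j$. Let $\ell=\dim V_j=\log_2\rho+O(1)$, and choose a set $T$ of $\ell$ coordinates such that $I\mapsto I\cap T$ is injective on $V_j$. Only $o(2^\ell)=o(\rho)$ members of $V_j$ have $|I\cap T|\le\ell/2-\ell^{2/3}$. By the width condition, at most $\ell\rho/(\ell/2-\ell^{2/3})$ members of $\mathcal F$ have a larger intersection with $T$. So $f_j$ has at most $(2+o(1))\rho$ terms.

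By the triangle inequality, $\Lambda(q,m+m')\le\Lambda(q,m)+(m')^s$. Hence $\|f_j\|_q\le(1+o(1))\Lambda(q,2\rho)\|f_j\|_2$. Since $\sum_j\|f_j\|_2^q\le1$, we get $\|f\|_q\le(1+o(1)+4C\varepsilon^c)\Lambda(q,2\rho)$. Let $\varepsilon\to0$. ∎

In the *binary order*, sets $I$ are ordered by $\sum_{i\in I}2^i$. Call $f$ *monotone* if $\hat f(J)\ge\hat f(I)\ge0$ whenever $J\subseteq I$. Equivalently, $f$ and each of its restrictions $x_i=-1$ have non-negative Fourier coefficients. Hence a product of monotone functions is monotone.

**Lemma 2.** *Let $q$ be a positive even integer. Without decreasing $\|f\|_q$, the absolute values of the Fourier coefficients of $f$ can be rearranged in either of the following ways:*

*(a) they are non-increasing in the binary order;*

*(b) the new function is monotone, and its width is at most that of $f$.*

*Proof.* Expanding the $q$th power shows that replacing coefficients by their absolute values cannot decrease the $q$-norm. So assume that all coefficients are non-negative.

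For non-empty $Z\subseteq[n]$ and $i=\max Z$, write $f=g_0+\chi_Zg_1$, where $g_0,g_1$ do not depend on $x_i$. Then
$$2\|f\|_q^q=\|g_0+g_1\|_q^q+\|g_0-g_1\|_q^q.$$
For each $J$, replace $\hat g_0(J)$ and $\hat g_1(J)$ by their maximum and minimum, respectively. This preserves $g_0+g_1$ and replaces the coefficients of $g_0-g_1$ by their absolute values. So $\|f\|_q$ does not decrease.

Whenever $f$ changes, $\sum_I\hat f(I)\sum_{i\in I}2^i$ decreases, so the process terminates. Using all $Z$ gives (a). Using only singletons gives (b): for $Z=\{i\}$, the number of terms containing $x_i$ does not increase, and the number containing any other variable is unchanged. ∎

**Theorem 2.** *Let $m=m_1+\dots+m_k$, where $m_1>\dots>m_k$ are powers of two. Then*
$$\Lambda(4,m)^4=\max\sum_{j=1}^k\Big[m_ju_j^4+6u_j^2\Big(\sum_{l>j}\sqrt{m_l}\,u_l\Big)^2\Big],$$
*where the maximum is over non-negative $u_j$ with $\sum_ju_j^2=1$. If $m\le\frac43m_1$, this equals $m_1$.*

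*Proof.* By Lemma 2(a), we may assume that $f$ has non-negative coefficients supported on the first $m$ sets in the binary order. Split these sets into consecutive blocks of sizes $m_1,\dots,m_k$, and let $u_j$ be the Euclidean norm of the coefficients in block $j$. The case $k=1$ is known, so let $k\ge2$.

With $m_1=2^b$, write $f=g_0+x_{b+1}g_1$. Both $g_0$ and $g_1$ are functions of $x_1,\dots,x_b$, and the coefficients of $g_1$ are supported on the first $m-m_1$ sets. We have
$$\|f\|_4^4=\|g_0\|_4^4+6\|g_0g_1\|_2^2+\|g_1\|_4^4\le m_1u_1^4+6u_1^2\|g_1\|_\infty^2+\|g_1\|_4^4,$$
and $\|g_1\|_\infty\le\sum_{l>1}\sqrt{m_l}\,u_l$. Both inequalities are equalities if the coefficients are constant on each block, since then $g_0$ is supported on the all-ones point. Induction proves the formula.

If $m'=m-m_1\le m_1/3$ and $v=\|g_1\|_2$, the displayed bound is at most $m_1u_1^4+6m'u_1^2v^2+m'v^4\le m_1(u_1^2+v^2)^2$. ∎

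**Corollary 1.** *If $k\to\infty$ and $2^k\le2\rho\le\frac43 2^k$, then $K(4,\rho)^4\sim2^k$.*

Thus $K(4,\rho)^4/\rho$ tends to $2$ along powers of two and to $3/2$ along $\rho=\lfloor2^{k+1}/3\rfloor$. Theorem 2 also gives $\Lambda(4,2m)^4=2\Lambda(4,m)^4$, so the oscillation repeats between consecutive powers of two.

## 3 Tools for Growing q

In this section $q$ is even, and $f$ is monotone, has width at most $\rho$ and satisfies $\|f\|_2=1$. By Lemma 2(b), such functions determine $K(q,\rho)$.

Put $h=f^{q-1}$. Let $\mathbf y$ be a random point with density $\nu=|h|/\|h\|_1$ with respect to the uniform distribution, and let $\sigma$ be the sign of $h(\mathbf y)$. Define
$$a_I=\mathbb E[\sigma\chi_I(\mathbf y)]=\frac{\hat h(I)}{\|h\|_1},\qquad\tau=\frac{\|h\|_1}{\|f\|_q^{q-1}},\qquad\Delta=\ln2+\mathbb E\ln\nu(\mathbf y)\ge\ln2.$$
Since $h$ is monotone, $0\le a_I\le a_J\le1$ for $J\subseteq I$. We have $\|f\|_q^q=\mathbb E[f(\mathbf x)h(\mathbf x)]$ and $\tau^{-q/(q-1)}=\mathbb E[\nu(\mathbf y)^{1/(q-1)}]$. By Cauchy–Schwarz and Jensen's inequality, respectively,
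$$\|f\|_q=\tau\sum_{I\in\mathcal F}w_Ia_I\le\tau\Big(\sum_{I\in\mathcal F}a_I^2\Big)^{1/2},\qquad\tau\le2^{1/q}e^{-\Delta/q}\le1.\tag{4}$$

Let $\mu_i=\mathbb E[\mathbf y_i\mid\sigma,\mathbf y_1,\dots,\mathbf y_{i-1}]$. Conditioning on $\sigma$ lowers the entropy of $\mathbf y$ by at most $\ln2$. The chain rule and $\psi(\theta)\ge\theta^2/2$ give
$$\tfrac12\sum_i\mathbb E\mu_i^2\le\sum_i\mathbb E\psi(\mu_i)\le\Delta.\tag{5}$$
For $i\in I$ we have $a_I^2\le a_{\{i\}}^2\le\mathbb E\mu_i^2$. Averaging over $i\in I$ and using the width, we obtain, for $k\ge1$,
$$\sum_{I\in\mathcal F,\ |I|\ge k}a_I^2\le\frac{2\rho\Delta}k.\tag{6}$$

**Lemma 3.** *For $0<\eta<1$ let $N=\{i:\mathbb E\mu_i^2>\eta^4\}$. Then $|N|\le2\Delta/\eta^4$ and*
$$\sum_{I\in\mathcal F,\ I\not\subseteq N}a_I^2\le2\Delta(1+2\eta\rho).$$

*Proof.* The first claim follows from (5). Let $N'=\{i:\mathbb E\mu_i^2>\eta^2\}$. At most $2\rho\Delta/\eta^2$ sets of $\mathcal F$ meet $N'$, and $a_I^2\le\eta^4$ if $I\not\subseteq N$. These sets contribute at most $2\eta^2\rho\Delta$.

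Now let $W_i=\sum a_I^2$, where this sum and the next are over the sets $I\in\mathcal F$ that avoid $N'$ and have $\max I=i$. There are at most $\rho$ of them. For two distinct such sets $I,J$ and $j=\max(I\triangle J)$, we have $|\mathbb E\chi_{I\triangle J}(\mathbf y)|\le\mathbb E|\mu_j|\le\eta$. Hence, by Cauchy–Schwarz,
$$W_i=\mathbb E\Big[\sigma\mu_i\sum a_I\chi_{I\setminus\{i\}}(\mathbf y)\Big]\le(\mathbb E\mu_i^2)^{1/2}\big((1+\eta\rho)W_i\big)^{1/2}.$$
So $W_i\le(1+\eta\rho)\mathbb E\mu_i^2$. Sum over $i$ and use (5). ∎

Our examples come from the following families.

**Lemma 4.** *If $\binom{n-1}{d-1}\ge\rho$, there is a family of at least $n(\rho-d)/d$ subsets of $[n]$ of size $d$ in which every element appears at most $\rho$ times.*

*Proof.* Each orbit of $d$-sets under cyclic shifts covers all elements equally often, and at most $d$ times. Add orbits for as long as no element is covered more than $\rho$ times. ∎

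## 4 Hypercontractive Inequality for Subpolynomial q

**Theorem 3.** *If $\rho\to\infty$, $q\to\infty$ and $\log q=o(\log\rho)$, then $K(q,\rho)\sim B(q,\rho)$, where $B$ is defined in (2). If also $q=o(\log\rho)$, then $K(q,\rho)\sim\sqrt2\,\rho^{1/2-1/q}$.*

*Proof.* Put $L=\log_2\rho$ and $B=B(q,\rho)$. Passing to subsequences, we may assume that $q\ge\alpha L$ for a constant $\alpha>0$, or that $q=o(L)$. We begin with the first case. Implied constants may depend on $\alpha$.

*Estimates for $B$.* For $t\ge L$, define $\beta(t)\in(0,1/2]$ by $tH(\beta(t))=L$. Then
$$B^2=\max_{t\ge L}2^{-2t/q}\rho/\beta(t).$$
We will use $\beta\log_2(1/\beta)\le H(\beta)\le2\beta\log_2(1/\beta)$, valid for $\beta\le1/2$.

Let $t_0=\max\{q,L\}=\Theta(q)$ and $d_0=t_0\beta(t_0)$. Then
$$d_0\log_2(t_0/d_0)\le L\le2d_0\log_2(t_0/d_0).\tag{7}$$
Hence $d_0\le L$, and $d_0\to\infty$ because $\log t_0=o(L)$. Taking $t=t_0$ gives $B^2=\Omega(q\rho/d_0)$ and $B^2=\Omega(\rho)$.

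For $t\ge t_0$ and $\lambda=\beta(t)/\beta(t_0)$, we have $t_0/t\le2\lambda(1+\log_2(1/\lambda))\le4\sqrt\lambda$. Thus $1/\beta(t)\le16(t/t_0)^2/\beta(t_0)$, and the maximum defining $B^2$ is attained at some $t^*=O(q)$. It follows that rounding $q$ up to an even integer changes $B$ by a factor $1+o(1)$. So we may take $q$ even for the upper bound.

*Upper bound.* Let $f$ be as in Section 3. If $\Delta>qd_0$, then (4) and (6) give $\|f\|_q^2=O(q\rho d_0e^{-2d_0})=o(B^2)$. So assume that $\Delta\le qd_0$.

Apply Lemma 3 with $\eta=d_0^{-3}$, and let $\mathcal G=\{I\in\mathcal F:I\subseteq N\}$. Then $|N|\le2qd_0^{13}$ and $|\mathcal G|\le1+\rho|N|$. The sum of $a_I^2$ over $\mathcal F\setminus\mathcal G$ is $o(q\rho/d_0)=o(B^2)$. Define
$$g(x)=\sum_{I\in\mathcal G}w_I\prod_{i\in I}\frac{1+x_i}2.$$
By monotonicity, $a_I\le2^{-|I|}\sum_{J\subseteq I}a_J$. Thus (4) and Hölder's inequality give
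$$\|f\|_q\le o(B)+\frac{\mathbb E[g(\mathbf x)h(\mathbf x)]}{\|f\|_q^{q-1}}\le o(B)+\|g\|_q.\tag{8}$$

Fix $0<\varepsilon<1$. Choose $0<\delta\le\varepsilon$ such that $H((1-\varepsilon)\beta)\le(1-3\delta)H(\beta)$ for all $\beta\in(0,1/2]$. This is possible because $H((1-\varepsilon)\beta)/H(\beta)$ is continuous, is less than $1$, and tends to $1-\varepsilon$ as $\beta\to0$. For integers $t\ge0$ put
$$\Psi(t)=\max_{T\subseteq N,\ |T|\le t}\ \sum_{I\in\mathcal G}w_I2^{-\delta|I\setminus T|}.$$

We have $\|g\|_q^q=\sum w_{I_1}\cdots w_{I_q}2^{-|I_1\cup\dots\cup I_q|}$, summed over $\mathcal G^q$. If the union has size $t$, then
$$2^{-t}=2^{-(1-\delta)t}\prod_{j=1}^q2^{-\delta|I_j\setminus(I_1\cup\dots\cup I_{j-1})|}.$$
Every partial union has size at most $t$. Summing over $I_q,I_{q-1},\dots,I_1$ in turn shows that these tuples contribute at most $2^{-(1-\delta)t}\Psi(t)^q$. Since $\sum_t2^{-\delta t}$ converges and $q\to\infty$,
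$$\|g\|_q\le(1+o(1))\max_t2^{-(1-2\delta)t/q}\Psi(t).\tag{9}$$

Let $T$ attain $\Psi(t)$. By Cauchy–Schwarz, $\Psi(t)^2\le\sum_{I\in\mathcal G}4^{-\delta|I\setminus T|}$. The estimates below are uniform in $t$.

Call $I\in\mathcal G$ *close* if $|I\setminus T|\le\sqrt{d_0}$. The sets that are not close contribute at most $|\mathcal G|4^{-\delta\sqrt{d_0}}=o(B^2)$. For a close set, $I\setminus T$ has at most $(1+|N|)^{\sqrt{d_0}}$ possible values. This number is $\rho^{o(1)}$, since $\log(1+|N|)=O(\log t_0)$ and, by (7), $\log_2t_0\le L/d_0+\log_2d_0$.

If $t\le(1-\delta)L$, there are at most $2^t\rho^{o(1)}=o(B^2)$ close sets. Otherwise put $t'=\max\{L,(1-2\delta)t\}$ and $\beta'=\beta(t')$. The number of subsets of $T$ of size at most $(1-\varepsilon)\beta't$ is at most
$$2^{tH((1-\varepsilon)\beta')}\le2^{(1-3\delta)tL/t'}\le\rho^{1-\delta}.$$
So only $o(B^2)$ close sets have $|I\cap T|\le(1-\varepsilon)\beta't$. By the width condition, the number of sets with a larger intersection is at most
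$$\frac{\rho}{(1-\varepsilon)\beta'}\le\frac{2^{2t'/q}B^2}{1-\varepsilon}.$$
Finally, $t'-(1-2\delta)t\le3\delta L\le3\delta q/\alpha$. Hence (8) and (9) give
$$\|f\|_q^2\le(1+o(1))\frac{2^{6\varepsilon/\alpha}}{1-\varepsilon}B^2.$$
Let $\varepsilon\to0$.

*Examples.* Put $\beta=\beta(t^*)$. As in (7), $\beta t^*\to\infty$ and $\beta t^*\le L$. Fix $\varepsilon>0$, and let $n=\lceil(1+\varepsilon)t^*\rceil$ and $d=\lfloor\beta n\rfloor$. By concavity, $H(d/n)\ge(1-o(1))H(\beta)$. Therefore
$$\binom{n-1}{d-1}\ge\frac{2^{nH(d/n)}}{(n+1)^2}\ge\rho^{1+\varepsilon-o(1)}.$$
Lemma 4 gives a family of $m\ge(1-o(1))\rho/\beta$ sets. The sum $f$ of their characters equals $m$ at the all-ones point, so
$$\|f\|_q/\|f\|_2\ge2^{-n/q}\sqrt m\ge(1-o(1))2^{-\varepsilon t^*/q}B.$$
Since $t^*=O(q)$, letting $\varepsilon\to0$ completes the first case.

*The case $q=o(L)$.* Write $B(q,\rho)=\sqrt2\,\rho^{1/2-1/q}\,b(L/q)$, where
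$$b(z)=\max_{0<\beta\le1/2}(2\beta)^{-1/2}2^{-z(1/H(\beta)-1)}.$$
We have $b(z)\ge1$, and $b(z)\to1$ as $z\to\infty$. Fix $\alpha>0$ and put $Q=\alpha L$. The first case gives $K(Q,\rho)\le(1+o(1))b(1/\alpha)(2\rho)^{1/2-1/Q}$. Interpolating between $2$ and $Q$, we get
$$K(q,\rho)\le(1+o(1))b(1/\alpha)(2\rho)^{1/2-1/q}.$$
Now let $\alpha\to0$. Conversely, a sum of $2\rho$ distinct characters on $\lceil\log_2(2\rho)\rceil$ variables shows, by (3), that $K(q,\rho)\ge\sqrt{2\rho}\,(4\rho)^{-1/q}$. Since $q\to\infty$, both bounds are asymptotic to $\sqrt2\,\rho^{1/2-1/q}$. ∎

## 5 Hypercontractive Inequality for Large q

**Theorem 4.** *Fix an integer $d\ge2$, and let $q,\rho\to\infty$.*

*(a) If $q^{d-2}/\rho\to0$, then $K(q,\rho)^2\le(\gamma_d+o(1))\,q\rho/(2e)$.*

*(b) If $q^{d-1}/\rho\to\infty$, then $K(q,\rho)^2\ge(\gamma_d-o(1))\,q\rho/(2e)$.*

*Proof.* (a) We may take $q$ even and $f$ as in Section 3. Fix $0<\eta<1$, put $\delta=\eta^5$, and let $N$ be as in Lemma 3. By that lemma and (6), the sets with $I\not\subseteq N$ or $|I|>1/\eta$ contribute at most $2\Delta+6\eta\rho\Delta$ to $\sum_{I\in\mathcal F}a_I^2$. Let $\mathcal G$ consist of the other sets in $\mathcal F$.

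The variables $z_j=\mathbf y_j-\mu_j$ are martingale differences, so they are orthogonal, and $\mathbb Ez_j^2\le1$. By Bessel's inequality, for any random variable $Z$ with $|Z|\le1$, at most $\delta^{-2}$ indices $j$ satisfy $|\mathbb E[Zz_j]|>\delta$.

For a $(d-1)$-set $S$, let $R(S)$ be the set of indices $j$ for which this inequality holds with at least one of the variables
$$Z=\sigma\prod_{l\in S'}\mathbf y_l\prod_{l\in S\setminus S'}\mu_l,\qquad S'\subseteq S.$$
Then $|R(S)|\le2^{d-1}\delta^{-2}$. Call a $d$-set $J$ *good* if $j\notin R(J\setminus\{j\})$ for every $j\in J$.

For a good set $J$, replace the factors $\mathbf y_j$ in $a_J$ by $\mu_j$, one at a time. Each replacement changes the expectation by at most $\delta$, so $a_J\le\mathbb E\prod_{j\in J}|\mu_j|+d\delta$. If $I$ contains such a set $J$, then monotonicity and the AM–GM inequality give
$$a_I^2\le a_J^2\le\mathbb E\prod_{j\in J}\mu_j^2+2d\delta\le\frac1d\sum_{j\in J}\mathbb E\mu_j^{2d}+2d\delta\le\gamma_d\sum_{j\in I}\mathbb E\psi(\mu_j)+2d\delta.$$
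There are at most $\rho|N|\le2\rho\Delta/\eta^4$ non-empty sets in $\mathcal G$. By (5) and the width condition, those containing a good set contribute at most $(\gamma_d+4d\eta)\rho\Delta$.

It remains to count the sets without a good subset. Say that a $(d-1)$-set $S$ *generates* $I$ if $I$ can be obtained from $S$ by repeatedly adding an element of some $R(S')$, where $S'$ is a $(d-1)$-subset of the elements already present.

We claim that every $I$ with $|I|\ge d-1$ and no good subset is generated by one of its $(d-1)$-subsets. This is clear if $|I|=d-1$. Otherwise take $v\in I$, and by induction let $S$ generate $I\setminus\{v\}$. The set $J=S\cup\{v\}$ is not good, so some $j\in J$ belongs to $R(J\setminus\{j\})$. Thus $J\setminus\{j\}$ generates $J$, and then all of $I$. This proves the claim.

For $I\in\mathcal G$ there are at most $1/\eta$ additions, each with at most $2^{1/\eta+d-1}\delta^{-2}$ choices. Including the sets of size less than $d-1$, at most $O((1+|N|)^{d-1})=O(\Delta^{d-1})$ members of $\mathcal G$ have no good subset. The implied constants depend only on $d$ and $\eta$. Since $a_I\le1$, we obtain
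$$\sum_{I\in\mathcal F}a_I^2\le(\gamma_d+(4d+6)\eta)\rho\Delta+O(\Delta^{d-1}).$$
By (4), $\tau^2\Delta\le2^{2/q}q/(2e)$ and $\tau^2\Delta^{d-1}=O(q^{d-1})=o(q\rho)$. Apply (4) once more and let $\eta\to0$.

(b) Let $\theta$ attain the maximum defining $\gamma_d$, and put $n=\lceil q/(2\psi(\theta))\rceil$. By assumption, $\binom{n-1}{d-1}\ge\rho$ eventually. Let $f$ be the sum of the characters of the family in Lemma 4. It has $m\ge(1-o(1))n\rho/d$ terms.

For $\varphi(x)=\prod_{i=1}^n(1+\theta x_i)$ we have $\mathbb E[f(\mathbf x)\varphi(\mathbf x)]=m\theta^d$. With $q'=q/(q-1)$,
$$\|\varphi\|_{q'}=\Big(\frac{(1+\theta)^{q'}+(1-\theta)^{q'}}2\Big)^{n/q'}=\exp\Big((1+o(1))\frac{n\psi(\theta)}q\Big)\to\sqrt e.$$
Hölder's inequality now gives
$$\frac{\|f\|_q^2}{\|f\|_2^2}\ge(1-o(1))\frac{m\theta^{2d}}e\ge(1-o(1))\frac{\gamma_d\,q\rho}{2e}.\qquad∎$$

For $q=\rho^a$ with $a>0$ fixed and $1/a$ not an integer, both parts apply with $d=\lceil1/a\rceil+1$. If $q=\Theta(\rho^{1/(d-1)})$, part (a) applies with $d$ and part (b) with $d+1$. We also obtain the asymptotically best constant in the conjecture of [9].

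**Corollary 2.** *With the supremum taken over positive integers $r$,*
$$\lim_{\rho\to\infty}\ \sup_r\frac{K(2r,\rho)}{\sqrt{r\rho}}=\sqrt{\gamma_2/e}\approx0.517.$$

*Proof.* For bounded $r$, the ratio tends to zero by (1). For $r\to\infty$, the upper bound is Theorem 4(a) with $d=2$. For the lower bound, take $r=\rho^2$ in Theorem 4(b). ∎

## 6 The Coefficient Before the p-Norm

The coefficient given in [9] for $q>p\ge2$ has order $\rho^{1/2-1/(2r)}$, where $r=\lceil q/2\rceil$. The optimal exponent depends on $p$.

**Theorem 5.** *For fixed $q>p\ge2$, the supremum of $\|f\|_q/\|f\|_p$ over non-zero functions of width at most $\rho$ is $\Theta(\rho^{(q-p)/(2q)})$.*

*Proof.* Write $f=\hat f(\emptyset)+\sum_ix_ig_i(x_1,\dots,x_{i-1})$, and put $G=(\hat f(\emptyset)^2+\sum_ig_i^2)^{1/2}$. Burkholder's square function inequality [4] states that, for $1<t<\infty$, the norms $\|G\|_t$ and $\|f\|_t$ agree up to factors depending only on $t$. Each $g_i$ has at most $\rho$ terms, so $\|G\|_\infty\le\sqrt\rho\|f\|_2\le\sqrt\rho\|f\|_p$. The upper bound follows from $\|G\|_q\le\|G\|_p^{p/q}\|G\|_\infty^{1-p/q}$.

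For an example we use random characters, as in the theory of $\Lambda(p)$-sets [3]. Let $n=\lceil\frac p2\log_2\rho\rceil$, choose $I_1,\dots,I_\rho\subseteq[n]$ uniformly and independently, and put $f=\sum_j\chi_{I_j}$. Its width is at most $\rho$. At every point except the all-ones point, the summands are independent uniform signs. By Khintchine's inequality, some choice of the sets satisfies
$$\|f\|_p^p\le2^{-n}\rho^p+(p\rho)^{p/2}=O(\rho^{p/2}).$$
On the other hand, $\|f\|_q\ge2^{-n/q}\rho\ge\frac12\rho^{1-p/(2q)}$. ∎

## 7 Further Research

It remains to describe how the constant passes from $\gamma_{d+1}$ to $\gamma_d$ when $q$ has order $\rho^{1/(d-1)}$. We also do not know $K(4,\rho)$ exactly for every $\rho$, or the asymptotically optimal constant in Theorem 5 when $p>2$.
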